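# Summable trust-region radii and second-order complexity: the optimal trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieussec and Bastin show that certain trust-region rules anchored to the gradient norm have square-summable radii when the model Hessians are bounded. Anchored instead to a second-order measure, these rules reach an $\varepsilon$-approximate second-order critical point in $\mathcal O(\varepsilon^{-3})$ iterations. We ask how far the two guarantees can be combined. We allow every deterministic radius rule and use exact derivatives, on functions that are bounded below and have a bounded, Lipschitz Hessian.

Suppose that $\sum_k\Delta_k^p$ is bounded uniformly over the problem class. With exactly solved subproblems and $1<p\le3$, the optimal complexity is of order $\varepsilon^{-(p+3)/(p-1)}$. Square-summability therefore costs $\varepsilon^{-5}$. For $p<3$ and bounded radii, the lower bound persists in two variables, assuming only that the series converges on each problem.

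If steps need only achieve a fraction $\kappa$ of the Cauchy and eigenpoint decrease, that fraction enters the exponent. For $p=2$ the optimal exponent lies between $1/(12\kappa)$ and $54/\kappa$. For $2<p\le3$ the best exponent valid for all $\kappa$ is $p/(p-2)$.

Unconstrained optimisation · Trust-region methods · Radius update rules · Second-order criticality · Lower bounds

## 1 Introduction

A radius update rule can be judged by how quickly the method approaches criticality, and by how quickly the radius $\Delta_k$ decays. The second criterion matters in derivative-free and stochastic methods, where the radius also sets the accuracy of the model. This paper determines how the two criteria constrain each other at second order.

**The summability problem.** Rieussec and Bastin [10, Props. 3.1 and 3.2] prove $\sum_k\Delta_k^2<\infty$, under bounded model Hessians, for the DFO-like and capped gradient-scaled rules. They then replace $\|g_k\|$ in these rules by $\tau_k=\max\{\|g_k\|,-\lambda_{\min}(H_k)\}$ and obtain the complexity $\mathcal O(\varepsilon^{-3})$ [10, Thm. 5.7 and Sect. 6]. Summability is established only before the replacement. One might hope to recover it afterwards, through a finer analysis or a better rule. We show that this is impossible.

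**Contributions and outline.** Section 2 defines when a rule *attains* a pair $(p,q)$: it has $\sum_k\Delta_k^p=\mathcal O(1)$ and complexity $\mathcal O(\varepsilon^{-q})$, uniformly over a normalised problem class in all dimensions.

Section 3 shows that exact steps force $(p-1)(q-1)\ge4$. A first example, a sum of sinusoids, works against every sequence of radii. A second treats $1<p<3$ and rules with bounded radii. It has two variables and needs no uniform bound on the series. In particular, a rule with bounded radii and complexity $\mathcal O(\varepsilon^{-3})$ has $\sum_k\Delta_k^2=\infty$ on some planar run.

Section 4 treats the fractional decrease condition under which [10] works. In the usual bounds the fraction $\kappa$ affects only a constant. With square-summable radii it forces $q\ge1/(12\kappa)$.

Section 5 gives rules that match these bounds, up to the numerical factor in the last one. Section 6 collects the classification.

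**What is new here.** To our knowledge, the three lower bounds, the cyclic rule of Section 5.2 and its two analyses are new. Proposition 5.1 is a routine variant of the analysis in [3], included to complete the classification.

**Relation to existing work.** Gratton, Royer, Vicente and Zhang [5] bound the sum of squared radii for a first-order method and the sum of cubes for a second-order one. Cartis, Gould and Toint [2] prove that the order $\varepsilon^{-3}$ is sharp for the classical method. Jiang, Marumo, Jiang and Takeda [6] prove lower bounds over classes of radius rules with exact steps. Their subject is the first-order cost of not knowing the problem parameters. None of these works gives a lower bound under a summability constraint.

Several techniques are borrowed. Our first example uses the hard case of the subproblem [8] to release one coordinate per iteration, in the spirit of the zero-chains of [1]. Successive saddles are used to slow gradient descent in [4]. The planar example is a resisting oracle [9], completed by Whitney's extension theorem [11]. The cyclic rule uses an estimate from Ye's fixed-radius analysis, presented in [3, Sect. 2.5]. Its pattern of one large step followed by a test of the decrease resembles perturbed gradient descent [7].

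## 2 Background and standing assumptions

### 2.1 Problems, runs and rules

Let $\mathcal F_n$ consist of the functions $f\in C^2(\mathbb R^n)$ such that, for all $x,y$,
$$f(0)-\inf f\le1,\qquad\|\nabla^2f(x)\|\le1,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|,$$
and let $\mathcal F=\bigcup_n\mathcal F_n$. A run starts at $x_0=0$ and uses the model
$$m_k(s)=f(x_k)+g_k^\top s+\tfrac12s^\top H_ks,\qquad g_k=\nabla f(x_k),\quad H_k=\nabla^2f(x_k).$$
For a step with $\|s_k\|\le\Delta_k$, put
$$\mathrm{pred}_k=m_k(0)-m_k(s_k),\qquad\rho_k=\frac{f(x_k)-f(x_k+s_k)}{\mathrm{pred}_k}.$$
Fix $\eta\in(0,1)$. If $\rho_k\ge\eta$, the step is accepted and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. We write
$$d_k=f(x_k)-f(x_{k+1}),\qquad\nu_k=\max\{0,-\lambda_{\min}(H_k)\},\qquad\tau_k=\max\{\|g_k\|,\nu_k\},$$
and $T_\varepsilon=\inf\{k:\tau_k\le\varepsilon\}$. The run stops if $\tau_k=0$.

A *radius rule* chooses $\Delta_k>0$ as an arbitrary deterministic function of the history. The history comprises the earlier radii and steps, and the values of $f$, $\nabla f$ and $\nabla^2f$ at $x_0$ and at the earlier trial points.

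On $\mathcal F$ we have $\sum_kd_k\le1$, $\nu_k\le1$ and $\|g_k\|^2\le2(f(x_k)-\inf f)\le2$. Taylor's theorem gives
$$|1-\rho_k|\le\frac{\Delta_k^3}{6\,\mathrm{pred}_k},\qquad\|\nabla f(x_k+s_k)-g_k-H_ks_k\|\le\tfrac12\Delta_k^2.\tag{2.1}$$

### 2.2 Conditions on the subproblem solver

The first condition is Assumption a.CdEd of [10].

**Condition S.Fr ($\kappa$-steps).** For a fixed $\kappa\in(0,1]$,
$$\mathrm{pred}_k\ge\frac\kappa2\max\left\{\|g_k\|\min\left\{\frac{\|g_k\|}{\|H_k\|},\Delta_k\right\},\ \nu_k\Delta_k^2\right\}.\tag{2.2}$$

**Condition S.Ex (exact steps).** The step is any global minimiser of $m_k$ on the ball of radius $\Delta_k$.

By [8], a feasible step is exact if and only if there is $\sigma_k\ge0$ with
$$(H_k+\sigma_kI)s_k=-g_k,\qquad H_k+\sigma_kI\succeq0,\qquad\sigma_k(\Delta_k-\|s_k\|)=0.\tag{2.3}$$
Hence $\mathrm{pred}_k\ge\frac12\sigma_k\Delta_k^2$, and $\|s_k\|=\Delta_k$ whenever $\nu_k>0$. Comparison with the Cauchy point and the eigenpoint shows that exact steps satisfy (2.2) with $\kappa=1$.

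### 2.3 Attainable exponents

**Definition 2.1.** Let $p,q>0$ and fix one of the two conditions. A rule *attains* $(p,q)$ if there are constants $E$ and $C$ such that
$$\sum_k\Delta_k^p\le E,\qquad T_\varepsilon\le C\varepsilon^{-q}\quad(0<\varepsilon\le1),$$
for every $f\in\mathcal F$ and every run whose steps satisfy the condition.

A rule attaining $(p,q)$ also attains $(p',q')$ for all $p'\ge p$ and $q'\ge q$.

## 3 Lower bounds for exact steps

### 3.1 One function for every sequence of radii

The first example has a gentle slope in one direction and many directions of negative curvature. While the slope persists, only a large step can enter a new such direction. The method must either take many large steps or travel to the end of the slope.

**Theorem 3.1.** Let $p>1$, $E>0$ and $0<\varepsilon\le1/4$, and suppose that $R:=(32E\varepsilon^3)^{1/p}\le1/6$. Put $n=\lceil\varepsilon^{-3}/32\rceil$. There is a real-analytic $f\in\mathcal F_{n+1}$ such that the following holds for all radii and all exact steps. If $\nu_N\le\varepsilon$, then $N\ge n$. If also $\sum_{k<N}\|s_k\|^p\le E$, then
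$$N^{p-1}\ge32^{-p-1}E^{-2}\varepsilon^{-p-3}.$$

*Proof.* Choose distinct $\delta_1,\dots,\delta_n\in(\varepsilon,2\varepsilon]$, let $a=8\varepsilon R$, and define
$$f(t,y)=-\tfrac14\sin(4at)+\sum_{i=1}^n\delta_i^3\cos(y_i/\delta_i).$$
The Hessian is diagonal, with entries $4a^2\sin(4at)$ and $-\delta_i\cos(y_i/\delta_i)$. Since $4a^2\le2\varepsilon$ and $16a^3\le1$, each entry is bounded in modulus by $2\varepsilon$ and is 1-Lipschitz. Also $f(0)-\inf f\le\frac14+16n\varepsilon^3\le1$. Thus $f\in\mathcal F_{n+1}$.

Suppose $\nu_N\le\varepsilon$. Then every $y_i$ is nonzero at $x_N$. For each $i$ there is therefore an iteration $k(i)<N$ at which $y_i=0$ and the $y_i$-component of the step is nonzero. The corresponding row of (2.3) gives $\sigma_{k(i)}=\delta_i$. The indices $k(i)$ are thus distinct, and $N\ge n$.

Assume now $\sum_{k<N}\|s_k\|^p\le E$. We claim that
$$\sum_{k<N}\|s_k\|\ge\frac1{4a}=\frac1{32\varepsilon R}.$$
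Otherwise $|4at|<1$ at $x_0,\dots,x_N$, so $|\partial_tf|>a/2$ at these points. At iteration $k(i)$ we have $|\partial_{tt}f+\sigma_{k(i)}|\le4\varepsilon$. The $t$-row of (2.3) then gives $\|s_{k(i)}\|>a/(8\varepsilon)=R$. Hence $\sum_{k<N}\|s_k\|^p>nR^p\ge E$, a contradiction.

Hölder's inequality now gives $N^{p-1}E\ge(32\varepsilon R)^{-p}$. Substituting $R^p=32E\varepsilon^3$ completes the proof. ∎

For $p=2$ the conclusion reads $NE^2\ge2^{-15}\varepsilon^{-5}$. It holds even if the radii are chosen with full knowledge of $f$.

### 3.2 Two variables and no uniform bound

Theorem 3.1 uses a growing dimension and a fixed budget $E$. Both can be removed when the radii are bounded. As in Condition S.Ex, the worst case includes the choice between global minimisers of a subproblem.

**Theorem 3.2.** Let $1<p<3$, $q=(p+3)/(p-1)$ and $\bar\Delta\ge1$. Suppose that a rule has $\Delta_k\le\bar\Delta$ for all $k$, and $\sum_k\Delta_k^p<\infty$, on every run with exact steps on every $f\in\mathcal F_2$. Let $T(\varepsilon)$ be the supremum of $T_\varepsilon$ over these runs. Then

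1. $\liminf_{\varepsilon\to0}\varepsilon^qT(\varepsilon)>0$;
2. a single run on a single $f\in\mathcal F_2$ has $T_\varepsilon\ge\varepsilon^{-q+o(1)}$ as $\varepsilon\to0$.

We generate data $(x_k,f_k,g_k,H_k)$ in response to the radii and interpolate them afterwards. At each iteration we choose an exact step of length $\Delta_k$ for the model built from the current data. We then set
$$x_{k+1}=x_k+s_k,\qquad f_{k+1}=m_k(s_k),$$
so that $\rho_k=1$. It remains to choose the next *state* $(g_{k+1},H_{k+1})$.

Let $\mathcal K\subset\mathbb R^2$ be the convex cone of vectors within $60^\circ$ of $e_1$. Call an iteration *regular* if
$$s_k\in\mathcal K,\qquad\|H_{k+1}-H_k\|\le120\Delta_k,\qquad\|g_{k+1}-g_k-H_ks_k\|\le120\Delta_k^2.$$

**Lemma 3.3 (Interpolation).** Suppose that all iterations are regular and that $|f_k|,\|g_k\|,\|H_k\|\le B$, where $B\ge1$. Then some $f$ has value $f_k$, gradient $g_k$ and Hessian $H_k$ at each $x_k$, and $f/(C_0B)\in\mathcal F_2$. Here $C_0$ is an absolute constant.

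*Proof.* We use Whitney's theorem in the following form [11, Ch. VI, Thm. 4]. Let polynomials $P_x$ of degree at most two be attached to the points of a closed set $X\subset\mathbb R^2$. Suppose that
$$\|\nabla^lP_x(x)\|\le B',\qquad\|\nabla^l(P_x-P_y)(x)\|\le B'\|x-y\|^{3-l}$$
for $x,y\in X$ and $l=0,1,2$. Then some $f\in C^2(\mathbb R^2)$ has Taylor polynomial $P_x$ at every $x\in X$. Moreover $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most an absolute multiple of $B'$. Closedness is immaterial, because such data extend by continuity to the closure.

Put $P_k(x)=m_k(x-x_k)$. Fix $i<j$ and let $\ell=\sum_{i\le k<j}\Delta_k$. At $x_{k+1}$, the polynomial $P_{k+1}-P_k$ vanishes, and its gradient and Hessian have norms at most $120\Delta_k^2$ and $120\Delta_k$. For $i\le k<j$, its $l$-th derivative at $x_i$ or $x_j$ therefore has norm at most $240\Delta_k\ell^{2-l}$. Summing over $k$ bounds the same derivative of $P_j-P_i$ by $240\ell^{3-l}$.

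Finally, $e_1^\top s_k\ge\Delta_k/2$ gives $\ell\le2\|x_j-x_i\|$. Whitney's theorem applies with $B'=1920B$. ∎

A *frame* is an orthonormal basis $(u,v)$ contained in $\mathcal K$. Every unit vector whose angle with $e_1$ lies in $[30^\circ,60^\circ]$ belongs to a frame. Given $0<R\le\delta$, we distinguish two kinds of state.

- A *checkpoint of scale $\delta$* has $0<\|g\|\le\delta^2$ and, in some frame, $-g\ge0$ componentwise and $H=\operatorname{diag}(h,-\delta)$ with $|h|\le\delta$.
- A *ridge* is a checkpoint with $g=(-\delta R,0)$ and $h=0$.

An iteration is *long* if $\Delta_k\ge\delta$, and *short* otherwise. The next lemma leads the iterates to a new ridge whenever they leave one.

**Lemma 3.4 (Return to a ridge).** Whatever the radii, data can be generated in *legs* of two kinds. A *turn* starts from any checkpoint of scale $\delta$ or $2\delta$. A *ridge leg* is one iteration from a ridge. They have the following properties.

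1. Every iteration is regular and starts from a state with $\|g\|\le114\delta^2$, $\|H\|\le2\delta$ and $\lambda_{\min}(H)\le-\delta$.
2. A long iteration ends its leg. The short iterations of a leg have total length at most $222\delta$.
3. A leg that ends does so at a checkpoint of scale $\delta$. This is a ridge, except after certain short iterations, called *deviations*, all of which have $\Delta_k>R/2$.
4. A short ridge leg that is not a deviation lowers the function value by $\delta R\Delta_k$.

*Proof.* Divide lengths and Hessians by $\delta$, gradients by $\delta^2$ and values by $\delta^3$. This preserves exactness and regularity, so we may take $\delta=1$.

In every state below, $H$ is diagonal in an orthonormal basis in which $-g\ge0$. Replacing the coordinates of an exact step by their absolute values does not increase the model. We may therefore choose an exact step $s\ge0$ in that basis. By (2.3), it satisfies $\|s\|=\Delta$ and $g+Hs=-\sigma s$ with $\sigma\ge1$.

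After a long iteration, let the next state be any ridge and end the leg. Short iterations of a turn follow three stages. A superscript $+$ marks the next state.

*Stage 1: making the Hessian isotropic.* Initially $0<\|g\|\le4$ and $H=\operatorname{diag}(h_1,h_2)$ in a frame, with $|h_1|\le2$ and $-2\le h_2\le-1$. Until $H=-I$, set $g^+=g+Hs$ and move each $h_i$ towards $-1$ by $\min\{\Delta,|h_i+1|\}$.

The steps lie in the quadrant of the frame, hence in $\mathcal K$. The stage has length less than 4. Throughout it, $0<\|g\|\le12$ and $-g\in\mathcal K$.

*Stage 2: steering.* Choose a unit vector $w$ at angle $\pm45^\circ$ to $e_1$ and within $45^\circ$ of $-g$. Complete it to an orthonormal basis $(w,z)$ in which $-g=(b_1,b_2)$ with $b_1\ge b_2\ge0$.

Let $c$ be the continuous function with $c(0)=1$, $c=0$ on $[1,99]$ and $c=1$ on $[100,\infty)$, linear in between. After a length $t$ in this stage, use $H=\operatorname{diag}(-1,-c(t))$ in the basis $(w,z)$. Set $g^+=g+Hs$, and end the stage once $t\ge100$.

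Equation (2.3) gives $(\sigma-1)s_1=b_1>0$ and $(\sigma-c(t))s_2=b_2$, so $s_2/s_1\le b_2/b_1$. Since $-g^+=\sigma s$, the steps turn monotonically towards $w$. They remain in $\mathcal K$ and satisfy $s_1\ge\Delta/\sqrt2$.

We have $b_1^+=b_1+s_1$ and $b_2^+=b_2+c(t)s_2$. The stage has length less than 101, and its steps with $c(t)>0$ have total length less than 4. At its end, therefore,
$$H=-I,\qquad b_1>70,\qquad b_2\le16,\qquad\|g\|\le113.$$
Since $16/70<\tan15^\circ$, the vector $u=-g/\|g\|$ belongs to a frame $(u,v)$.

*Stage 3: flattening.* Define a function $b$ by $b(0)=\|g\|$ and the following continuous derivative. It falls linearly from $1$ to $-1$ over a length 2, stays at $-1$ for a length $b(0)-R-\frac12$, rises linearly to 0 over a length 1, and then stays at 0. Thus $R\le b\le114$, $|b'|\le1$, $b'$ is 1-Lipschitz, and $b=R$ on $[116,\infty)$.

After a length $t$ in this stage, the state in the frame $(u,v)$ is
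$$g=(-b(t),0),\qquad H=\operatorname{diag}(-b'(t),-1).$$
There are two cases.

- If $(1-b'(t))\Delta\le b(t)$, then $s=\Delta u$ satisfies (2.3) with $\sigma=b(t)/\Delta+b'(t)\ge1$. Take this step and pass to the state at $t+\Delta$. Once $t\ge116$, the state is a ridge and the turn ends.
- Otherwise (2.3) holds with $\sigma=1$, $s_1=b(t)/(1-b'(t))$ and $s_2=(\Delta^2-s_1^2)^{1/2}$. This is a deviation, and $\Delta>b(t)/2\ge R/2$. Set $H^+=H$ and $g^+=g+Hs=-s$. The new state is a checkpoint, and the turn ends.

A short ridge leg is one iteration of Stage 3 with $b\equiv R$.

The three stages have total length at most $4+101+117=222$. Short iterations satisfy $\|H^+-H\|\le\Delta$ and $\|g^+-g-Hs\|\le\Delta^2/2$. For long iterations these norms are at most $3\le3\Delta$ and $1+114+2\Delta\le117\Delta^2$. The arguments placing the steps in $\mathcal K$ apply to long steps too. All four properties follow. ∎

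*Proof of Theorem 3.2.* Truncating the rule at $\bar\Delta$ does not alter its runs on $\mathcal F_2$, so we assume it never exceeds $\bar\Delta$. Constants $C$ below depend only on $p$ and $\bar\Delta$.

*Step 1: the phases.* Fix weights $\psi_j\ge0$ with $\sum_{j\ge0}\psi_j\le1$, and put $\theta=\min\{1,3-p\}$. Phase $j$ uses Lemma 3.4 with
$$\delta=2^{-j},\qquad\varphi_j=\psi_j+\delta^\theta,\qquad R=(\delta^3/\varphi_j)^{1/p}\le\delta.$$
Phase 0 starts at $x_0=0$ with $f_0=0$ and any checkpoint of scale 1. Each phase begins with a turn and makes another after each deviation. All its other legs are ridge legs.

Let $\ell_j$ and $E_j$ be the sums of $\Delta_k$ and $\Delta_k^p$ within phase $j$. End the phase after the first leg at whose end $\ell_j\ge\varphi_j/(\delta R)$ or $E_j\ge1$. The state is then a checkpoint from which phase $j+1$ can start.

*Step 2: the total decrease is bounded.* One leg adds at most $222+\bar\Delta$ to $\ell_j$ and at most $222+\bar\Delta^p$ to $E_j$. Since $\delta R\le\varphi_j$, we have, whether or not the phase ends,
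$$\delta R\,\ell_j\le C\varphi_j,\qquad E_j\le C.$$
By property 1, a short iteration lowers the value by at most $115\delta^2\Delta_k$, and a long one by at most $115\delta\Delta_k^2$. The decrease in phase $j$ has three parts.

- Short ridge legs without deviation contribute at most $\delta R\ell_j\le C\varphi_j$.
- There are at most $E_j(2/R)^p\le C\varphi_j/\delta^3$ deviations, and the number of turns exceeds this bound by at most one. The deviations and the short iterations of turns thus contribute at most $C(\delta^3+\varphi_j)\le C\varphi_j$.
- For $\delta\le\Delta\le\bar\Delta$ we have $\delta\Delta^2\le\bar\Delta\,\delta^\theta\Delta^p$. Long iterations thus contribute at most $C\delta^\theta E_j\le C\varphi_j$.

Since $\sum_j\varphi_j\le C$, Lemma 3.3 applies with a constant $B=B(p,\bar\Delta)$, independent of the weights and the radii. Put $c_0=1/(C_0B)$. Obtain each radius by showing the rule the values, gradients and Hessians multiplied by $c_0$. This multiplication does not change the exact steps. The result is a run of the rule on a function of $\mathcal F_2$.

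*Step 3: the phases are long.* Put $\varepsilon_j=c_02^{-j-1}$. Throughout phases $0,\dots,j$ we have $\nu_k>\varepsilon_j$. If some phase never ends, then $T_{\varepsilon_j}=\infty$ for all large $j$.

Otherwise, the hypothesis gives $\sum_jE_j<\infty$, so $E_j<1$ for large $j$. Such a phase ended because of its length. By Hölder's inequality, its number $N_j$ of iterations satisfies
$$N_j^{p-1}\ge\ell_j^p\ge\varphi_j^{p+1}\delta^{-p-3}.$$
In both cases,
$$T_{\varepsilon_j}\ge\psi_j^{(p+1)/(p-1)}\,2^{jq}\qquad\text{for all large }j.\tag{3.1}$$

*Step 4: the weights.* Taking $\psi_j=(j+2)^{-2}$ proves statement 2, since $T_\varepsilon$ is monotone in $\varepsilon$. If statement 1 failed, monotonicity would give indices $j_1<j_2<\cdots$ with
$$T(\varepsilon_{j_i})<2^{-i(p+1)/(p-1)}\,2^{j_iq}.$$
The choice $\psi_{j_i}=2^{-i}$, with all other weights zero, then contradicts (3.1). ∎

## 4 A lower bound for fractional decrease

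Condition S.Fr allows a solver to transfer a displacement gradually from strong negative curvature to weaker negative curvature. The decrease then grows only like a small power of the iteration count. The example is a concave quadratic on the region visited.

**Theorem 4.1.** There is an absolute $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\kappa\le1/10$, and let $M\ge1$ be an integer. There is a $C^\infty$ function $f\in\mathcal F_{M(M+1)}$ on which every rule has a run with $\kappa$-steps such that
$$\sum_{k<M}\Delta_k^2>\frac1{2\varepsilon(6M)^{12\kappa}}\qquad\text{or}\qquad\nu_0=\dots=\nu_M=2\varepsilon.$$

*Proof. Step 1: the function.* Put $\delta=2\varepsilon$ and $A=\delta\operatorname{diag}(1,4^{-1},\dots,4^{-M})$, in a basis $e_0,\dots,e_M$. Write $x=(y^0,\dots,y^{M-1})$ with blocks $y^j\in\mathbb R^{M+1}$, and define
$$Q(x)=\tfrac12\sum_j(y^j)^\top Ay^j,\qquad f=-\chi\circ Q.$$
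Here $\chi\le1$ is a fixed smooth function, equal to the identity on $(-\infty,\frac12]$ and constant on $[1,\infty)$.

We have $\|\nabla Q\|^2\le2\delta Q$ and $\|\nabla^2Q\|=\delta$. The second and third derivatives of $f$ are therefore $\mathcal O(\delta)$ and $\mathcal O(\delta^{3/2})$, uniformly in $M$. Hence $f\in\mathcal F$ for $\varepsilon\le\varepsilon_0$.

At an iterate with $Q\le\frac12$, we have $\nu_k=\|H_k\|=\delta$ and $\mathrm{pred}_k=Q(x_k+s_k)-Q(x_k)$. If the trial point also has $Q\le\frac12$, then $\rho_k=1$.

*Step 2: a spiral.* Let $\beta=5\kappa\le\frac12$. For $\vartheta=i\pi/2+t$ with $0\le i<M$ and $0\le t\le\pi/2$, put
$$\gamma(\vartheta)=e^{\beta\vartheta}\bigl(2^i\cos t\;e_i+2^{i+1}\sin t\;e_{i+1}\bigr).$$
This curve is continuous and starts at $e_0$. On its $i$-th arc,
$$\gamma^\top A\gamma=\delta e^{2\beta\vartheta},\qquad\|A\gamma\|\le\delta2^{-i}e^{\beta\vartheta},\qquad\|\gamma'\|\le2^{i+1}\sqrt{1+\beta^2}\,e^{\beta\vartheta}.\tag{4.1}$$

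*Step 3: the steps.* At iteration $k<M$, suppose that $Q(x_k)\le\frac12$, that $y^j=0$ for $j\ge k$, and that
$$y^j=a_j\gamma(\vartheta_j),\qquad0<a_j\le\Delta_j,\qquad0\le\vartheta_j\le k-1\qquad(j<k).$$
Define
$$i_j=\lfloor2\vartheta_j/\pi\rfloor,\qquad b_j=a_j2^{-i_j}e^{\beta\vartheta_j},\qquad B=\Bigl(\sum_{j<k}b_j^2\Bigr)^{1/2},\qquad h=\min\Bigl\{1,\frac{\Delta_k}{10B}\Bigr\},$$
with $h=1$ when $k=0$. By (4.1), $\|g_k\|\le\delta B$.

Advance each $\vartheta_j$ by $h4^{-i_j}\le1$. Block $j$ stays within the arcs $i_j$ and $i_j+1$, so it moves by at most
$$4\sqrt{1+\beta^2}\,e^\beta hb_j\le8hb_j.$$
Together these moves have norm at most $8hB\le\frac45\Delta_k$. Complete the step by moving $y^k$ to $a_k\gamma(0)$, choosing $a_k\in[\frac35\Delta_k,\Delta_k]$ so that $\|s_k\|=\Delta_k$. By (4.1),
$$\mathrm{pred}_k\ge\beta\delta hB^2+\tfrac12\delta a_k^2\ge\frac\kappa2\,\delta B\min\{B,\Delta_k\}+\frac9{50}\delta\Delta_k^2.$$
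This implies (2.2).

*Step 4: slow growth.* Let $\lambda=(2\ln4)/\pi=0.88\ldots$ and $W_j=e^{\lambda\vartheta_j}<4^{i_j+1}$. By convexity of the exponential, one advance increases $W_j$ by at most
$$W_j4^{-i_j}(e^\lambda-1)<6.$$
At the trial point, therefore, $W_j\le6M$ and $e^{2\beta\vartheta_j}=W_j^{10\kappa/\lambda}\le(6M)^{12\kappa}$. Hence
$$Q(x_k+s_k)\le\varepsilon(6M)^{12\kappa}\sum_{j\le k}\Delta_j^2.$$
If the right-hand side exceeds $\frac12$, the first alternative holds, and we continue with exact steps. Otherwise the step is accepted and the induction proceeds. If it proceeds for all $k<M$, the second alternative holds. ∎

**Corollary 4.2.** If a rule attains $(p,q)$ with $\kappa$-steps, where $p\ge2$ and $\kappa\le1/10$, then
$$q\ge\frac1{1-2/p+12\kappa}.$$

*Proof.* Hölder's inequality gives $\sum_{k<M}\Delta_k^2\le M^{1-2/p}E^{2/p}$. Take $M=\lfloor c\,\varepsilon^{-1/(1-2/p+12\kappa)}\rfloor$, with $c>0$ small enough to exclude the first alternative. Then $T_\varepsilon>M$ for all small $\varepsilon$. ∎

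The constructed steps lie on the boundary, so the additional solver assumptions a.Sob and C.SubIn of [10] do not exclude them.

## 5 Rules matching the lower bounds

### 5.1 A re-anchored update

For $p>2$ it suffices to change the power of the curvature in the criticality measure.

**Update R-anchor($p$).** Let $\omega_k=\max\{\|g_k\|,\nu_k^{1/(p-2)}\}$ and $\Delta_k=\mu_k\omega_k$, with $\mu_0=1$. Set $\mu_{k+1}=\min\{2\mu_k,1\}$ after an accepted step, and $\mu_{k+1}=\mu_k/2$ otherwise.

**Proposition 5.1.** For $2<p\le3$ and every $\kappa\in(0,1]$, R-anchor($p$) attains $(p,\,p/(p-2))$ with $\kappa$-steps.

*Proof.* Recall that $\omega_k<2$ and $\|H_k\|\le1$. Whichever term defines $\omega_k$, condition (2.2) gives $\mathrm{pred}_k\ge\frac\kappa4\mu_k^2\omega_k^p$. By (2.1), $|1-\rho_k|\le4\mu_k/(3\kappa)$. Hence $\mu_k\ge\underline\mu:=3\kappa(1-\eta)/8$ for all $k$, and at most $\log_2(1/\underline\mu)$ consecutive steps are rejected.

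A rejection leaves $\omega_k$ unchanged, and an accepted step has $d_k\ge\frac{\eta\kappa}4\underline\mu^2\omega_k^p$. Therefore
$$\sum_k\Delta_k^p\le\sum_k\omega_k^p\le C(\kappa,\eta).$$
For $\varepsilon\le1$, the inequality $\tau_k>\varepsilon$ implies $\omega_k^p>\varepsilon^{p/(p-2)}$. This bounds $T_\varepsilon$. ∎

### 5.2 A cyclic update

Theorem 3.1 suggests using two radii: a small one to follow slopes, and an occasional larger one to enter directions of negative curvature.

**Update R-cycle($p$).** Let $1<p\le3$ and $q=(p+3)/(p-1)$. The rule passes through *levels* $j=0,1,\dots$, with parameters
$$\delta=2^{-j},\qquad R=\delta^{3/p},\qquad r=\delta^{q/p}.$$
Each level consists of *cycles*.

- A cycle uses the radii $\max\{2^{-i}R,r\}$ for $i=0,1,\dots$. It ends after its first iteration with $\Delta_k=r$ and $d_k<r^p$.
- A cycle is *poor* if its total decrease in $f$ is less than $R^p$.
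- The level ends as soon as a cycle other than its first is poor.

The rule reads only function values, and uses neither $\varepsilon$ nor $\kappa$. Its parameters satisfy
$$r\le R\le\delta\le1,\qquad R^p=\delta^3,\qquad r^{p-1}=\delta R.$$

**Lemma 5.2.** On every run, R-cycle($p$) has $\sum_k\Delta_k^p\le11$. Levels $0,\dots,j$ contain at most $12\cdot2^{jq}$ iterations.

*Proof.* Let $F_j$ be the decrease in level $j$. Only its first and last cycles can be poor, so it has at most $2+F_j/R^p$ cycles. In one cycle, the radii above $r$ contribute at most $2R^p$ to the sum, and the last iteration contributes at most $R^p$. Every other iteration has $\Delta_k^p\le d_k$.

Level $j$ thus contributes at most $4F_j+6\cdot8^{-j}$, and $\sum_jF_j\le1$ gives the first claim. Every radius of the level is at least $r$, so the level has at most $10r^{-p}=10\cdot2^{jq}$ iterations. Summing, with $q\ge3$, gives the second claim. ∎

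It remains to show that the last cycle of a level starts at an approximately critical point. We consider completed levels only, since a run that stops has reached $\tau_k=0$.

### 5.3 Exact steps

An exact step that has found negative curvature passes it on to the next step. No gap in the spectrum is needed. For $s_k\ne0$, write
$$u_k=s_k/\|s_k\|,\qquad c_k=-u_k^\top H_ku_k,\qquad\xi_k=\mathrm{pred}_k/\Delta_k.$$

**Lemma 5.3 (Negative curvature persists).** Consider exact steps. Suppose that $s_k$ is accepted, $c_k>\Delta_k$ and $\Delta_{k+1}\ge\Delta_k/2$. Then
$$c_{k+1}\ge c_k-5\Delta_k,\qquad\xi_{k+1}\ge\xi_k+\tfrac12(c_k-\Delta_k)(\Delta_k+\Delta_{k+1}).$$

*Proof.* We have $-u_k^\top H_{k+1}u_k\ge c_k-\Delta_k>0$, so both steps lie on the boundary. Put $b=\sigma_k\Delta_k$. By (2.1) and (2.3),
$$\|g_{k+1}+bu_k\|\le\tfrac12\Delta_k^2,\qquad\xi_k=b-\tfrac12c_k\Delta_k.$$
Comparing $s_{k+1}$ with the feasible step $\Delta_{k+1}u_k$ gives
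$$\xi_{k+1}\ge b-\tfrac12\Delta_k^2+\tfrac12\Delta_{k+1}(c_k-\Delta_k),$$
which is the second claim. On the other hand,
$$\xi_{k+1}\le\|g_{k+1}\|+\tfrac12c_{k+1}\Delta_{k+1}\le b+\tfrac12\Delta_k^2+\tfrac12c_{k+1}\Delta_{k+1}.$$
Together these give $c_{k+1}\ge c_k-\Delta_k-2\Delta_k^2/\Delta_{k+1}\ge c_k-5\Delta_k$. ∎

**Theorem 5.4.** For $1<p\le3$, R-cycle($p$) attains $(p,\,(p+3)/(p-1))$ with exact steps. For $p=2$ and $\varepsilon_g,\varepsilon_H\in(0,1]$, it reaches $\|g_k\|\le\varepsilon_g$ and $\nu_k\le\varepsilon_H$ within $\mathcal O(\max\{\varepsilon_g^{-2},\varepsilon_H^{-5}\})$ iterations.

*Proof.* Renumber the iterations so that the last cycle of a given level starts at $k=0$. We show that, for a constant $C=C(\eta)$,
$$\|g_0\|\le C\max\{r^{p-1},r^{3/2}\}\le C\delta,\qquad\nu_0\le C\delta.\tag{5.1}$$
Both claims then follow from Lemma 5.2, using $r=\delta^{5/2}$ when $p=2$.

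Iteration $-1$ ended a cycle of the same level, so $\Delta_{-1}=r$ and $d_{-1}<r^p$. If its step was rejected, then $x_0=x_{-1}$ and $\mathrm{pred}_{-1}\le r^3/(6(1-\eta))$ by (2.1). Condition (2.2), with $\kappa=1$, then gives (5.1).

Suppose it was accepted. Then $\frac12\sigma_{-1}r^2\le\mathrm{pred}_{-1}\le r^p+r^3/6$, and so
$$\|g_0\|\le\sigma_{-1}r+\tfrac12r^2\le3r^{p-1}=3\delta R.$$
It remains to exclude $\nu_0\ge16\delta/(1-\eta)$. Assume this inequality, and put
$$w=\nu_0-12\delta\ge\frac{4\delta}{1-\eta},\qquad\ell_k=\sum_{0\le i<k}\Delta_i.$$
We prove by induction that, as long as $\ell_k\le\delta$, iteration $k$ belongs to the cycle and
$$c_k\ge\nu_0-6\delta-5\ell_k,\qquad\xi_k\ge w(\ell_k+\tfrac12\Delta_k).\tag{5.2}$$
For $k=0$, both bounds follow from $\frac12\nu_0R^2\le\mathrm{pred}_0\le\|g_0\|R+\frac12c_0R^2$.

Assume (5.2) at an index with $\ell_k\le\delta$. Then
$$\mathrm{pred}_k\ge\tfrac w2(\ell_{k+1}^2-\ell_k^2)\ge\tfrac w2\Delta_k^2.$$
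By (2.1), $|1-\rho_k|\le\delta/(3w)\le(1-\eta)/12$. The step is therefore accepted with $\rho_k\ge\frac12$, and
$$d_k\ge\delta(\ell_{k+1}^2-\ell_k^2)\ge\delta R\Delta_k\ge r^p.\tag{5.3}$$
So the cycle continues, and $\Delta_{k+1}\ge\Delta_k/2$. Since $c_k-\Delta_k\ge w$, Lemma 5.3 yields (5.2) at $k+1$.

Summing (5.3) until $\ell_{k+1}>\delta$ shows that the cycle lowers $f$ by more than $\delta^3=R^p$. But the last cycle of a level is poor. This contradiction proves (5.1). ∎

### 5.4 Fractional decrease

Lemma 5.3 is not available for $\kappa$-steps. The same rule still has polynomial complexity, because the decrease grows at least like a small power of the distance travelled.

**Theorem 5.5.** For every $\kappa\in(0,1]$, R-cycle(2) attains $(2,\,54/\kappa)$ with $\kappa$-steps.

*Proof.* Here $R=\delta^{3/2}$ and $r=R^{5/3}$. Consider levels $j\ge j_0(\kappa,\eta)$, so that $R$ is as small as required below.

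Suppose $\Delta_k=r$ and $\|g_k\|\ge4r/\kappa$. Then $\mathrm{pred}_k\ge\frac\kappa2\|g_k\|r\ge2r^2$. By (2.1), the step is accepted with $\rho_k\ge\frac12$, so
$$d_k\ge\tfrac\kappa4\|g_k\|r\ge r^2.\tag{5.4}$$
No cycle ends at such an iteration. With the last cycle of the level starting at $k=0$, it follows that $\|g_0\|\le G:=5r/\kappa$.

Assume for a contradiction that $\nu_0\ge44\kappa^{-2}R^{\kappa/16}$. By (2.1) and (2.2), the first step is accepted with $\rho_0\ge\frac12$. Writing $D_k=f(x_0)-f(x_k)$, we obtain
$$D_k\ge\tfrac\kappa4\nu_0R^2\ge\tfrac{11}\kappa R^{2+\kappa/16}\qquad(k\ge1).\tag{5.5}$$

Define $\ell_k$ as before. The first iteration $k_1\ge1$ with radius $r$ has $\ell_{k_1}\le2R\le R^{3/4}$. Let $k\ge k_1$ belong to the cycle, with $\ell_k\le R^{3/4}$. The trapezoidal rule for the derivative of $f$ along $[x_0,x_k]$ gives
$$2D_k\le(\|g_k\|+G)\ell_k+\tfrac16\ell_k^3.$$
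By (5.5), we also have $2G\ell_k+\frac16\ell_k^3\le\frac{11}\kappa R^{9/4}\le D_k$. Hence $\|g_k\|\ge G+D_k/\ell_k$. Inequality (5.4) now shows that the cycle continues, and with Bernoulli's inequality it gives
$$D_{k+1}\ge D_k\Bigl(1+\frac{\kappa r}{4\ell_k}\Bigr)\ge D_k\Bigl(\frac{\ell_{k+1}}{\ell_k}\Bigr)^{\kappa/4}.$$
Multiplying these inequalities until $\ell_{k+1}>R^{3/4}$, we find that the cycle lowers $f$ by at least
$$\tfrac{11}\kappa R^{2+\kappa/16}\bigl(\tfrac12R^{-1/4}\bigr)^{\kappa/4}>R^2.$$
This is impossible for a poor cycle.

The last cycle therefore starts at a point with $\tau_0\le44\kappa^{-2}\delta^{3\kappa/32}$. Lemma 5.2, with $q=5$, gives $T_\varepsilon=\mathcal O(\varepsilon^{-160/(3\kappa)})$, and $160/3<54$. ∎

## 6 Summary of the classification

**Theorem 6.1.** In the sense of Definition 2.1:

1. With exact steps, some rule attains $(p,q)$ if and only if $p>1$ and $q\ge\max\{3,(p+3)/(p-1)\}$.
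2. The pair $(p,q)$ is attainable with $\kappa$-steps for every $\kappa\in(0,1]$ if and only if $p>2$ and $q\ge\max\{3,p/(p-2)\}$. The rule and the constants may depend on $\kappa$.
3. For fixed $\kappa\in(0,1]$, the pair $(2,q)$ is attainable with $\kappa$-steps if $q\ge54/\kappa$, and is not attainable if $q<\max\{5,1/(12\kappa)\}$.

*Proof.* Sufficiency follows from Theorem 5.4, Proposition 5.1 and Theorem 5.5, together with monotonicity in $p$ and $q$.

For $p>1$, necessity in statement 1 is Theorem 3.1. A rule attaining $(p,q)$ with $p\le1$ would attain $(p',q)$ for every $p'>1$, which is impossible as $p'\downarrow1$. Since exact steps are $\kappa$-steps, these lower bounds also apply in statements 2 and 3.

In statement 2, letting $\kappa\downarrow0$ in Corollary 4.2 gives $q(1-2/p)\ge1$ for $p\ge2$. This excludes $p=2$, and hence also $p<2$.

In statement 3, Corollary 4.2 covers $\kappa\le1/10$. For larger $\kappa$, we have $1/(12\kappa)<5$. ∎

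| Uniformly bounded series | Optimal $q$, exact steps | Optimal $q$ valid for all $\kappa$ |
|---|---|---|
| $\sum\Delta_k^3$ | $3$ | $3$ |
| $\sum\Delta_k^{5/2}$ | $11/3$ | $5$ |
| $\sum\Delta_k^2$ | $5$ | none; of order $1/\kappa$ for fixed $\kappa$ |
| $\sum\Delta_k^{3/2}$ | $9$ | none |

## 7 Conclusion

The complexity $\mathcal O(\varepsilon^{-3})$ is compatible with a uniform bound on the sum of cubed radii, and with no smaller power. The loss of square-summability is therefore unavoidable in the second-order theory of [10], whatever the radius is anchored to. If square-summability is kept, the accuracy of the subproblem solver affects the exponent.

**Scope and open questions.** These are worst-case results. The lower bounds for exact steps rely on the hard case, and do not cover randomly perturbed steps. The bound for $\kappa$-steps uses a growing dimension and an unfavourable solver, so particular Krylov solvers may do better. The cyclic rule shows that the bounds are attained and is not proposed for practical use.

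We have not closed the gap between the factors $1/12$ and $54$. Nor do we know whether the exponent 5 can be attained under the bounded expansion condition of [10], which the cyclic rule does not satisfy.
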